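\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\e}{\mathbf e}
\newcommand{\K}{\mathbb K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On uniform asymptotic normality of sequential LS-estimates
on the closed stability region of an autoregressive process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an unstable AR($p$) process of any order, we construct a stopping time at
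which the ordinary least squares estimate is asymptotically normal uniformly
on the whole closed stability region. The unit roots may be real or complex,
of any number and multiplicity, and the noise needs only a finite variance.
The sample size lies between $h$ and $h\psi(h)$, where $\psi$ tends to
infinity as slowly as one wishes. We also settle the range of the
Galtchouk--Konev rule, which is based on the trace of the observed Fisher
information. It gives locally uniform asymptotic normality exactly when the
unit circle carries no root, one simple real root, or one simple conjugate pair.
\end{abstract}

\section{Introduction}

Let the observations obey the AR($p$) equation
\begin{equation}\label{model}
x_n=\theta_1x_{n-1}+\dots+\theta_px_{n-p}+\varepsilon_n,\quad n\ge1,
\qquad x_0=\dots=x_{1-p}=0.
\end{equation}
The $\varepsilon_n$ are i.i.d.\ with mean zero and known variance
$\sigma^2\in(0,\infty)$. Their law $\mu$ is otherwise unknown. With
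$X_n=(x_n,\dots,x_{n-p+1})'$, the least squares estimate (LSE) of
$\theta=(\theta_1,\dots,\theta_p)'$ is
\[
\theta(n)=M_n^{-1}\sum_{k=1}^nX_{k-1}x_k,\qquad M_n=\sum_{k=1}^nX_{k-1}X_{k-1}',
\]
and $\theta(n)=0$ if $M_n$ is singular. Let $z_1,\dots,z_p$ be the roots of
$\cP(z)=z^p-\theta_1z^{p-1}-\dots-\theta_p$. The stability region $\Lambda_p$
is given by $\max|z_j|<1$, and its closure $[\Lambda_p]$ by $\max|z_j|\le1$.

On the boundary of $\Lambda_p$ the limit laws of $\theta(n)$ are Brownian
functionals that depend on the unit roots (Chan and Wei (1988)). Further laws
appear when $\theta$ approaches the boundary (van der Meer, Pap and van Zuijlen
(1999)). One therefore looks for stopping times $\tau=\tau_h$ such that
\begin{equation}\label{UAN}
\lim_{h\to\infty}\sup_{\theta\in K}\sup_{t\in\mathbb R^p}
\Bigl|\P_\theta\bigl(M_\tau^{1/2}(\theta(\tau)-\theta)\le t\bigr)-\Phi_p(t/\sigma)\Bigr|=0
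\end{equation}
on as large a set $K$ as possible. Here $\Phi_p$ is the standard normal
distribution function on $\mathbb R^p$, and the square root is the symmetric one.

For $p=1$, Lai and Siegmund (1983) obtained \eqref{UAN} with $K=[-1,1]$.
Galtchouk and Konev (2004) treated stable processes of order $p$.
Galtchouk and Konev (2008, Theorem 2.1) proved \eqref{UAN} for the trace rule
\begin{equation}\label{trace}
\tau(h)=\inf\{n\ge1:\tr M_n\ge h\sigma^2\}
\end{equation}
on compact subsets of a set $\tilde\Lambda_p\subset[\Lambda_p]$. On that set
the unit roots are simple and a certain Toeplitz matrix is positive definite
(their Conditions 2 and 3). The same authors (2010) studied the boundary for
$p=2$. Hitomi, Nagai, Nishiyama and Tao (2023) obtained an asymptotically
normal sequential test statistic for a single root near $1$ in AR($p$).

Other work reaches normal limits by changing the estimate. It uses weights
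(Konev and Pergamenshchikov (1996), Konev and Nazarenko (2020), Ying, Khamaru
and Zhang (2023)), or instruments and additional lags (see Holberg and
Ditlevsen (2023)). For the LSE itself and $p\ge2$, we know of no stopping rule
for which \eqref{UAN} has been proved with $K=[\Lambda_p]$.

In this paper we construct such a rule for every $p$ (Theorem 2.1). Both
Conditions 2 and 3 are removed, while the estimate, its normalization and the
assumptions on the noise stay the same. We also find the exact set on which the
trace rule is locally uniformly valid (Theorem 2.2). For $p\ge2$ this set is
larger than $\tilde\Lambda_p$ and smaller than $[\Lambda_p]$, so a new rule is
needed for Theorem 2.1.

Several ingredients are borrowed. The decomposition by roots follows Chan and
Wei (1988). Lemma 3.1 adapts the limit theory of that paper, of van der Meer
et al.\ (1999) and of Badreau and Pro\"{\i}a (2023) to arbitrary parameter
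sequences. The rule uses the rejection method of von Neumann (1951). Formula
\eqref{kernel} is an analogue of Pitman's (1939) formula for location
families, and Lemma 3.2 is a bound of the type found by Li (1997).

Section 2 defines the rule, states both theorems and proves the first.
Section 3 contains the lemmas. Section 4 lists the results we quote and proves
Theorem 2.2.

\section{Stopping rules. Uniform asymptotic normality}

Dividing the observations by $\sigma$, we take $\sigma=1$ from now on. Put
\[
S_n=\sum_{k=1}^nX_{k-1}\varepsilon_k,\qquad
T_n=M_n^{1/2}(\theta(n)-\theta),\qquad
\hat\varepsilon_{k,n}=x_k-\theta(n)'X_{k-1},
\]
so that $T_n=M_n^{-1/2}S_n$ when $M_n$ is invertible. Let
$\lambda_\mu(n)=\E(\varepsilon_1^2-n^{1/4})^+$ and
$v_m(s)=(s^{m-1},\dots,s,1)'$. We write $\e$ for the first coordinate vector,
${}^*$ for the conjugate transpose and $\|\cdot\|$ for the Frobenius norm.
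$BL$ is the class of $1$-Lipschitz functions bounded by $1$, and $Z$ is a
standard normal vector. Over $\mathbb C$ this means circular with $\E ZZ^*=I$.

The rule inspects the data at geometrically spaced times. Whatever $\theta$ is,
at all but $p^2$ of these times $n$, each root is either much closer than $1/n$
to the unit circle or much farther from it, and likewise for distances between
roots. At such a time only finitely many limit laws can occur, and a rejection
step makes each of them nearly normal. The chance of stopping at any one time is
kept small, so the exceptional times do no harm.

\medskip\noindent\textbf{Local statistics.}
For $1\le m\le p$ and $\K\in\{\mathbb R,\mathbb C\}$, let $\Xi(m,\K)$ be the
space of pairs $\xi=(y,H)$, where $y\in\K^m$ and $H$ is a positive definite
Hermitian $m\times m$ matrix over $\K$. We identify $\xi$ with the polynomial
and the kernel
\[
q_\xi(s)=s^m-y^*v_m(s),\qquad H_\xi(s,t)=v_m(t)^*Hv_m(s).
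\]
Lemma 3.3 supplies bounded continuous functions $a_l\ge0$, $l\ge1$, on each of
these spaces. They depend only on $l$, $m$ and $\K$.

Fix integers $n\ge1$ and $\rho\ge2$. Among the roots of
$\hat\cP(z)=z^p-\theta(n)'v_p(z)$, counted with multiplicity, keep those of
modulus greater than $1-\rho/n$. Join two of them when their distance is less
than $\rho/n$, and call the connected components \emph{groups}. For a group
$\hat z_1,\dots,\hat z_m$ put
\[
\hat\zeta=\frac{\sum\hat z_j}{|\sum\hat z_j|},\qquad
\hat\cR(z)=\frac{\hat\cP(z)}{\prod(z-\hat z_j)},\qquad
\hat v(s)=n^m\frac{v_p(\hat\zeta(1+s/n))}{\hat\cR(\hat\zeta(1+s/n))}.
\]
Let $\K=\mathbb R$ if the group is self-conjugate and $\K=\mathbb C$ otherwise.
Define $\hat\xi\in\Xi(m,\K)$ by
\[
q_{\hat\xi}(s)=\prod_{j=1}^m\bigl(s-n(\hat z_j/\hat\zeta-1)\bigr),\qquad
H_{\hat\xi}(s,t)=\hat v(t)^*M_n^{-1}\hat v(s)\quad(s,t=1,\dots,m).
\]
Let $w_l(n)$ be the product of $a_l(\hat\xi)$ over the groups with
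$\Im\hat\zeta\ge0$. An empty product is $1$. If $M_n$ is singular or a
denominator vanishes, put $w_l(n)=0$. Then $w_l(n)\le\bar a_l$ for a constant
$\bar a_l\ge1$ that depends only on $l$ and $p$.

\medskip\noindent\textbf{The rule of level $l$.}
Put $\eta_l=1/(l\bar a_l)$ and $J_l=\lceil l/\eta_l\rceil$. For an integer
$h\ge1$ let
\[
n_j=h\rho^{4j},\qquad
U_j=\Phi_1\Bigl(n_{j-1}^{-1/2}\sum_{k=n_{j-1}+1}^{2n_{j-1}}\hat\varepsilon_{k,n_j}\Bigr).
\]
Call $j\in\{1,\dots,J_l\}$ a \emph{success} if $U_j\le\eta_lw_l(n_j)$. Let
$\iota$ be the first success, or $J_l$ if there is none, and set $\tau_l=n_\iota$.

\medskip\noindent\textbf{Choice of the level.}
Define
\[
\Delta_l(N)=\sup\bigl|\E_\theta 1_{\mathcal A}\bigl(f(T_{\tau_l})-\E f(Z)\bigr)\bigr|.
\]
The supremum is over $h,\rho\ge N$, $\theta\in[\Lambda_p]$, $f\in BL$, events
$\mathcal A\in\sigma(x_1,\dots,x_h)$, and laws $\mu$ with mean $0$, variance
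$1$ and $\lambda_\mu(h)\le1/N$. We shall prove that
\begin{equation}\label{key}
\lim_{l\to\infty}\lim_{N\to\infty}\Delta_l(N)=0.
\end{equation}
So we may fix an infinite set $\mathcal I$ of levels and integers $N_l\ge l$,
depending only on $p$, with $\sum_{l\in\mathcal I}\Delta_l(N_l)<\infty$. Given a
function $\psi\ge1$, take
\[
\rho=2+[\log\psi(h)],\qquad
\hat\lambda=1+h^{-1/8}-\frac1h\sum_{k=1}^h\min(\hat\varepsilon_{k,h}^2,h^{1/4}).
\]
Let $\hat l$ be the largest $l\in\mathcal I$ such that
\[
N_l\le\min(h,\rho),\qquad N_l\hat\lambda\le1,\qquad\rho^{4J_l}\le\psi(h).
\]
If there is none, put $\hat l=0$ and $\tau_0=h$. Our rule is
$\tau^\star(h)=\tau_{\hat l}$.

\begin{theorem}
Let $p\ge1$ and $1\le\psi(h)\to\infty$. Then $\tau^\star(h)$ is a stopping time
for the filtration of the observations, it depends only on $p,\sigma,\psi$ and
$h$, and
\[
h\le\tau^\star(h)\le h\psi(h).
\]
For every noise law with mean zero and variance $\sigma^2$, relation
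\eqref{UAN} holds with $\tau=\tau^\star(h)$ and $K=[\Lambda_p]$. The convergence
is also uniform over any family of such laws for which $\varepsilon_1^2$ is
uniformly integrable.
\end{theorem}

\begin{remark}
It follows that the usual $\chi^2_p$ confidence ellipsoid, computed at
$\tau^\star(h)$, has asymptotically exact coverage uniformly on $[\Lambda_p]$.
Its diameter is $O_P(h^{-1/2})$ uniformly, by Lemma 3.1(iii) and
$M_{\tau^\star}\ge M_h$. The result is asymptotic only. The functions $a_l$ and
the constants $N_l$ come from existence arguments, and no rate of convergence
in \eqref{UAN} is claimed.
\end{remark}

\begin{proof}[Proof of Theorem 2.1]
We use the notation and lemmas of Section 3. Once \eqref{key} is proved, the
first assertion is immediate from the construction.

\emph{Step 1: the inspection times.} Call $n$ \emph{regular} for
$(\theta,\rho)$ if none of the numbers $n(1-|z_j|)$, $n|z_j-z_k|$ lies in
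$(\rho^{-2},\rho^2)$. For a fixed $d\ge0$, at most one of the numbers $n_jd$
lies in that interval. Hence at most $p^2$ of the $n_j$ are irregular.

Fix $l$, and take any sequence of $(h,\rho,\theta,\mu,\mathcal A,f)$ with
$h,\rho\to\infty$ and $\lambda_\mu(h)\to0$. Pass to a subsequence along which
$\P(\mathcal A)$ converges, the set of regular indices $j\le J_l$ is constant,
and each $(n_j,\theta,\mu)$ is settled. Let $B^{(j)}$ be the corresponding
matrix \eqref{B}, and put
\[
\mathcal V_j=\bigl(B^{(j)}M_{n_j}B^{(j)*},\,B^{(j)}S_{n_j}\bigr).
\]
By Lemma 3.1(ii), $\mathcal V_j$ is within $o_P(1)$ of a function of the
$\varepsilon_k$ with $2n_{j-1}<k\le n_j$. By Lemma 3.1(iii) and the
Cauchy--Schwarz inequality, $U_j$ changes by $o_P(1)$ when the residuals in it
are replaced by the $\varepsilon_k$, $n_{j-1}<k\le2n_{j-1}$. These ranges of
indices are disjoint and lie above $h$. So $1_{\mathcal A}$, the $U_j$ and the
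$\mathcal V_j$ converge jointly to independent limits. The limit of $U_j$ is
uniform on $[0,1]$ by Lindeberg's theorem.

\emph{Step 2: rejection.} For regular $j$, Lemma 3.4 shows that $w_l(n_j)$
converges, jointly with these variables, to
\[
w=\prod_{c:\,\Im\zeta_c\ge0}a_l(\xi_c^\circ).
\]
Here the $\xi_c$ are computed from the blocks of the limit of $\mathcal V_j$.
They are independent and distributed as in Lemma 3.3, so $\E w=1$. Thus a
regular $j$ is a success with limiting probability $\eta_l$. An irregular $j$
can be a success only if $U_j\le1/l$. Let $\iota'$ be the first regular success,
or $\infty$ if there is none. Then
\begin{equation}\label{bad}
\limsup\P(\iota\ne\iota')\le p^2/l+e^{p^2-l}.
\end{equation}

Let $j$ be regular and $p_j=\lim\P(\mathcal A,\iota'=j)$. By independence, the
law of $\mathcal V_j$ restricted to $\mathcal A\cap\{\iota'=j\}$ converges to
$p_j$ times its unrestricted limit law tilted by the density $w$. Since $w$ is a
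product, independent blocks remain independent after tilting.

Let $C_l^{(c)}$ be the matrix of Lemma 3.3 for the size and field of cluster
$c$. Put
\[
C=\mathcal J\diag\bigl(I_r,(C_l^{(c)})_c\bigr)B^{(j)},\qquad
Y=CS_{n_j},\qquad D=CM_{n_j}C'-I.
\]
The matrix $C$ is real, invertible and non-random. By Lemma 3.2 there is a
non-random orthogonal $O$ with
\[
|f(T_{n_j})-f(O'Y)|\le\chi(D,Y):=\min\{2,\,4\|D\|(1+|Y|)\}.
\]
The function $f(O'\,\cdot)$ is in $BL$ and has the same normal mean as $f$. Weak
convergence is uniform over $BL$. Therefore
\begin{equation}\label{good}
\limsup\bigl|\E1_{\mathcal A\cap\{\iota'=j\}}(f(T_{n_j})-\E f(Z))\bigr|\le p_j\kappa_l,
\end{equation}
where
\[
\kappa_l=\max\Bigl\{\tilde\E\chi(D,Y)+\sup_{g\in BL}|\tilde\E g(Y)-\E g(Z)|\Bigr\}.
\]
Here $\tilde\E$ refers to the tilted limit law. The maximum is over the finitely
many possible lists of cluster sizes and fields. Lemma 3.3 gives
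$\kappa_l\to0$. As $\sum p_j\le1$, \eqref{bad} and \eqref{good} yield
\[
\lim_{N\to\infty}\Delta_l(N)\le\kappa_l+2p^2/l+2e^{p^2-l},
\]
which proves \eqref{key}.

\emph{Step 3: the random level.} Take any sequence of $(h,\theta,\mu)$ with
$h\to\infty$ and $\lambda_\mu(h)\to0$. The function $\min(x^2,h^{1/4})$ has
Lipschitz constant $2h^{1/8}$, and its variance under $\mu$ is at most
$h^{1/4}$. Lemma 3.1(iii) therefore gives
\[
\hat\lambda=\lambda_\mu(h)+h^{-1/8}+O_P(h^{-3/8}).
\]
So $\P(\hat\lambda<\lambda_\mu(h))\to0$, and $\hat l\to\infty$ in probability.

The event $\{\hat l=l\}$ belongs to $\sigma(x_1,\dots,x_h)$. For
$l\in\mathcal I$ it is empty unless $h,\rho\ge N_l$. If
$\lambda_\mu(h)>1/N_l$, it implies $\hat\lambda<\lambda_\mu(h)$. Hence, for
every $l_0\ge1$ and $f\in BL$,
\[
|\E f(T_{\tau^\star})-\E f(Z)|\le2\P(\hat l<l_0)+2\P(\hat\lambda<\lambda_\mu(h))
+\sum_{l\in\mathcal I,\ l\ge l_0}\Delta_l(N_l).
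\]
Letting $h\to\infty$ and then $l_0\to\infty$ gives $T_{\tau^\star}\Rightarrow Z$.
Since $\Phi_p$ is continuous, the distribution functions converge uniformly.
The sequence was arbitrary, so the theorem follows.
\end{proof}

We turn to the trace rule. Let $\Lambda_p^\star$ be the set of
$\theta\in[\Lambda_p]$ for which $\cP$ has at most one root, counted with
multiplicity, on the half-circle $\{|z|=1,\ \Im z\ge0\}$. This set is open in
$[\Lambda_p]$. It contains the whole boundary of $\Lambda_p$ except a part of
dimension at most $p-2$.

\begin{example}
The set $[\Lambda_2]$ is the triangle with vertices $(0,1)$ and $(\pm2,-1)$.
The set $\Lambda_2^\star$ is this triangle without its vertices.
\end{example}

\begin{remark}
Condition 3 of Galtchouk and Konev (2008), read as in their equation (3.11),
concerns the system $Y_j=\sum_k\theta_kY_{|j-k|}$, $1\le j<p$, with $Y_0=1$. It
requires a unique solution whose $p\times p$ Toeplitz matrix is positive
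definite. If $e^{i\varphi}$ is a root of $\cP$, then $Y_j=\cos j\varphi$ is a
solution. Its Toeplitz matrix has rank at most two, and rank one if the root is
real. So for $p\ge3$ the set $\tilde\Lambda_p$ contains no boundary point,
notwithstanding the numerical Example 2.2 of that paper. For $p=2$ it contains
no point with a real unit root. In particular
$\tilde\Lambda_p\subsetneq\Lambda_p^\star$ for $p\ge2$.
\end{remark}

\begin{theorem}
Let $\tau=\tau(h)$ be the rule \eqref{trace}, and fix any noise law with mean
zero and variance $\sigma^2$.
\begin{itemize}
\item[(i)] Relation \eqref{UAN} holds for every compact $K\subset\Lambda_p^\star$.
\item[(ii)] It fails whenever $K$ is a neighbourhood, relative to
$[\Lambda_p]$, of a point of $[\Lambda_p]\setminus\Lambda_p^\star$.
\end{itemize}
\end{theorem}

The proof is in Section 4. For $p\le2$, part (i) overlaps with Lai and Siegmund
(1983) and Galtchouk and Konev (2010).

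\section{Auxiliary propositions}

Call a sequence of triples $(n,\theta,\mu)$ \emph{admissible} if $n\to\infty$,
$\theta\in[\Lambda_p]$, $\mu$ has mean $0$ and variance $1$, and
$\lambda_\mu(n)\to0$. The index of the sequence is suppressed.

Along a subsequence, the roots can be numbered so that all $n(1-|z_j|)$ and
$n|z_j-z_k|$ converge in $[0,\infty]$ and conjugation acts by a fixed
permutation. A root is \emph{critical} if $n(1-|z_j|)$ is bounded. The relation
``$n|z_j-z_k|$ is bounded'' splits the critical roots into \emph{clusters} $c$,
of sizes $m_c$.

A self-conjugate cluster lies within $O(1/n)$ of $1$ or $-1$, and we take that
point as its centre $\zeta_c$. For any other cluster put $\zeta_c=z_j/|z_j|$ for
one of its members, giving conjugate clusters conjugate centres. Let
\[
q_c(s)=\prod_{j\in c}\bigl(s-n(z_j/\zeta_c-1)\bigr).
\]
Along a further subsequence the signs of $\Im\zeta_c$ are constant and each
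$q_c$ converges to a polynomial $q_c^\infty$. We then call the sequence
\emph{settled}.

Let $\cP_0$ be the real monic polynomial, of degree $r$, formed by the
non-critical roots. Let $\delta$ be their least distance to the unit circle, so
that $n\delta\to\infty$. When $r=0$, everything indexed by $0$ is omitted. Choose
$\pi_k\in\mathbb R^r$ such that $\sum_{k\ge0}\pi_k\pi_k'=I_r$ and the entries of
$\sum\pi_kz^{-k-1}$ form a basis of $\{g/\cP_0:\deg g<r\}$. Define a
$p\times p$ matrix $B$ with row blocks $B_0$ and $B_c$ by
\begin{equation}\label{B}
\frac{B_0v_p(z)}{\cP(z)}=\frac1{\sqrt n}\sum_{k\ge0}\pi_kz^{-k-1},\qquad
\frac{B_cv_p(z)}{\cP(z)}=\frac{v_{m_c}(s_c)}{q_c(s_c)},\quad s_c=n(z/\zeta_c-1).
\end{equation}
It is invertible by uniqueness of partial fractions. Conjugate clusters have
conjugate blocks, and the other blocks are real. Let $\mathcal J$ be the unitary
matrix that replaces each conjugate pair of blocks $(b,\bar b)$ by
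$(\sqrt2\Re b,\sqrt2\Im b)$. Then $\mathcal JB$ is real.

For a monic polynomial $q$ of degree $m$, let $A_q$ be its companion matrix,
so that $(sI-A_q)^{-1}\e=v_m(s)/q(s)$. Let $R_0$ be a standard Brownian motion
in $\mathbb R^r$. Let $W_c$ be Brownian motions with $\E|W_c(1)|^2=1$, real for
self-conjugate clusters and complex otherwise. They are all independent, except
that $W_{\bar c}=\overline W_c$. Put
\begin{equation}\label{limit}
dF_c=A_{q_c^\infty}F_c\,dt+\e\,dW_c,\quad F_c(0)=0,\qquad
G_c(t)=\int_0^tF_cF_c^*\,ds,\quad R_c(t)=\int_0^tF_c\,d\overline W_c.
\end{equation}
Finally let $G(t)=\diag(tI_r,(G_c(t))_c)$, and let $R$ stack $R_0$ and the $R_c$.

\begin{lemma}
Let $n'=o(n)$. Along a settled sequence:
\begin{itemize}
\item[(i)] $(BM_{[nt]}B^*,BS_{[nt]})\Rightarrow(G(t),R(t))$ in $D[0,\infty)$, and
almost surely $G(t)$ is positive definite for all $t>0$;
\item[(ii)] replacing $\varepsilon_1,\dots,\varepsilon_{n'}$ by zeros changes
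$(BM_nB^*,BS_n)$ by $o_P(1)$.
\end{itemize}
Along any admissible sequence:
\begin{itemize}
\item[(iii)] $M_n$ is invertible with probability tending to one,
$\|M_n^{-1}\|=O_P(1/n)$, and
\[
\sum_{k\le n}(\hat\varepsilon_{k,n}-\varepsilon_k)^2=O_P(1),\qquad
\sum_{k\le n'}(\hat\varepsilon_{k,n}-\varepsilon_k)^2=o_P(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
With $A=A_\cP$ we have $X_k=\sum_{j<k}A^j\e\,\varepsilon_{k-j}$ and
$v_p/\cP=\sum A^j\e\,z^{-j-1}$. Expanding \eqref{B} in powers of $1/z$ gives
\[
B_0A^j\e=n^{-1/2}\pi_j,\qquad B_cA^j\e=n^{-1}\zeta_c^{j+1}(I+A_{q_c}/n)^j\e.
\]
Consequently, for fixed $t$,
\begin{equation}\label{imp}
\sum_{j\le nt}|BA^j\e|^2=O(1/n),\qquad\max_{k\le nt}\E|BX_k|^2=O(1/n).
\end{equation}
Moreover $B_0X_k=n^{-1/2}Y_k$ and $B_cX_k=n^{-1/2}\zeta_c^{k+1}F_{c,k}$, where
$F_{c,0}=0$ and
\[
Y_k=\sum_{j<k}\pi_j\varepsilon_{k-j},\qquad
F_{c,k}=(I+A_{q_c}/n)F_{c,k-1}+\e\,n^{-1/2}\zeta_c^{-k}\varepsilon_k.
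\]

\emph{Changing the noise.} Let $\tilde\varepsilon_k$ be a centred function of
$\varepsilon_k$ with variance at most $1$, and suppose
$n^{-1}\sum_{k\le nt}\E(\varepsilon_k-\tilde\varepsilon_k)^2\to0$. By
\eqref{imp}, the process $\tilde X$ driven by $\tilde\varepsilon$ satisfies
$\sum_{k\le nt}\E|B(X_k-\tilde X_k)|^2\to0$. By the Cauchy--Schwarz and Doob
inequalities, both processes in (i) then change by $o_P(1)$, uniformly on
$[0,t]$. This proves (ii).

It also lets us clip the noise at $\pm n^{1/8}$ and then centre and standardize
it, because the mean square clipping error is at most $\lambda_\mu(n)$. So in
proving (i) we may assume $\E\varepsilon_1^4=O(n^{1/4})$.

\emph{The non-critical block.} The coefficient sequences of the functions
$g/\cP_0$ form an $r$-dimensional subspace of $\ell^2$. On it the left shift
$\mathsf L$ is a contraction whose eigenvalues are the roots of $\cP_0$. The
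Cayley--Hamilton theorem for $\mathsf L^k$ bounds the operator norm of
$\mathsf L^{kr}$ by $2^r(1-\delta)^k$. Hence, with constants depending only on $p$,
\begin{equation}\label{pi}
\sum_{k\ge j}|\pi_k|^2=O(e^{-2\delta j/p}),\qquad
\sum_{k\ge0}|\pi_k|e^{\delta k/(2p)}=O(\delta^{-1/2}).
\end{equation}
The second bound follows from the first by Cauchy--Schwarz on blocks of length
$\lceil1/\delta\rceil$.

For a real unit vector $a$, write
$n^{-1}\sum_{k\le nt}(a'Y_k)^2=\varepsilon'\mathsf Q\varepsilon$ with
$\mathsf Q\ge0$. The diagonal entries of $\mathsf Q$ are at most $1/n$. By
\eqref{pi}, its trace tends to $t$ and its operator norm is $O(1/(n\delta))$.
The variance of the form is thus
$O(\E\varepsilon_1^4/n+1/(n\delta))=o(1)$. Also, for $|\zeta|=1$, the mean
square of $n^{-1}\sum_{k\le nt}\zeta^kY_k$ is $O(1/(n\delta))$. Finally,
$n|\zeta_c-\zeta_{c'}|\to\infty$ for $c\ne c'$. So, in probability,
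\begin{equation}\label{lln}
\frac1n\sum_{k\le nt}Y_kY_k'\to tI_r,\qquad
\frac1n\sum_{k\le nt}\zeta_c^{\pm k}Y_k\to0,\qquad
\frac1n\sum_{k\le nt}(\zeta_c/\zeta_{c'})^k\to0\quad(c\ne c').
\end{equation}

\emph{Joint convergence.} Consider the martingales $B_0S_{[nt]}$ and
$n^{-1/2}\sum_{k\le nt}\zeta_c^{-k}\varepsilon_k$. By \eqref{lln}, their
predictable covariations converge to those of $R_0$ and the $W_c$. The fourth
moments of their increments sum to $O(n^{-1/2})$. By (A) of Section 4 they
converge jointly to $(R_0,(W_c))$. Gronwall's inequality gives
$F_{c,[nt]}\Rightarrow F_c$ jointly with them, and (B) gives
$B_cS_{[nt]}\Rightarrow R_c$. The diagonal blocks of $BM_{[nt]}B^*$ converge as well.

In an off-diagonal block, replace the $F_{c,k}$ by their values at the left
ends of a fixed partition of $[0,t]$. The resulting sums tend to zero by
\eqref{lln}. The error is small in probability for a fine partition, since
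$F_c$ is continuous and $n^{-1}\sum_{k\le nt}|Y_k|=O_P(1)$. The convergence is
locally uniform in $t$, because $BM_{[nt]}B^*$ is monotone and $G$ is continuous.

The coordinates of $F_c$ are the successive derivatives of its last
coordinate. If $G_c(t)$ is singular, that coordinate solves a nontrivial
homogeneous linear differential equation with zero initial data. Then $F_c$,
and hence $W_c$, vanishes on $[0,t]$. Almost surely this happens for no $t>0$.
This proves (i).

For (iii) we may assume the sequence settled. Put
\begin{equation}\label{y}
y=(BM_nB^*)^{-1}BS_n=O_P(1),\qquad\text{so that}\quad\theta(n)-\theta=B^*y.
\end{equation}
Then $\hat\varepsilon_{k,n}-\varepsilon_k=-y^*BX_{k-1}$, and \eqref{imp} gives
both bounds on the residuals. The matrix $(\e,A\e,\dots,A^{p-1}\e)$ is
triangular with unit diagonal and bounded entries. So \eqref{imp} also gives
$\|B\|^2=O(1/n)$, and $M_n^{-1}=B^*(BM_nB^*)^{-1}B=O_P(1/n)$.
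\end{proof}

\begin{lemma}
Let $M$ be real symmetric, let $C$ be real and invertible, and let
$O=(CC')^{-1/2}C$. If $\|CMC'-I\|\le1/2$, then for every vector $S$
\[
|M^{-1/2}S-O'CS|\le2\,\|CMC'-I\|\,|CS|.
\]
\end{lemma}

\begin{proof}
Put $P=M^{1/2}$ and $Q=(C'C)^{-1/2}$, so that $O$ is orthogonal and
$O'C=Q^{-1}$. Put $D=Q^{-1}MQ^{-1}-I=O'(CMC'-I)O$. The matrix $V=P^{-1}Q-I$
satisfies
\[
PV+VQ=P^{-1}(Q^2-P^2)=-(P^{-1}QD)Q.
\]
Use an orthonormal eigenbasis of $P$ on the left and one of $Q$ on the right,
with eigenvalues $p_j$ and $q_k$. The $(j,k)$ entry of $V$ is then
$-q_k/(p_j+q_k)$ times that of $P^{-1}QD$. The squared operator norm of
$P^{-1}Q$ equals the operator norm of $(I+D)^{-1}$, which is at most $2$. So
$\|V\|\le2\|D\|$. Finally, $M^{-1/2}S-O'CS=VO'CS$.
\end{proof}

We next construct the acceptance functions. For $\omega\in\mathbb R$, let
$g_\omega$ act on $\Xi(m,\mathbb C)$ by
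\[
q_{g_\omega\xi}(s)=q_\xi(s-i\omega),\qquad
H_{g_\omega\xi}(s,t)=H_\xi(s-i\omega,t-i\omega).
\]
Let $\omega(\xi)$ be the imaginary part of the mean of the roots of $q_\xi$, and
put $\xi^\circ=g_{-\omega(\xi)}\xi$. In the real case put $\xi^\circ=\xi$. The
argument of a complex unit root is unknown, so the rule may use only
$\xi^\circ$.

\begin{lemma}
Fix $m$ and $\K$. Let $F,G,R$ be given by \eqref{limit} with $q^\infty=s^m$ and a
Brownian motion $W$ in $\K$. Put $\xi=(G(1)^{-1}R(1),G(1)^{-1})$. There are
bounded continuous functions $a_l\ge0$ on $\Xi(m,\K)$ and real invertible
matrices $C_l$ such that $\E a_l(\xi^\circ)=1$ and, under the measures
$a_l(\xi^\circ)\,d\P$,
\[
(C_lG(1)C_l',\,C_lR(1))\Rightarrow(I_m,Z)\qquad(l\to\infty),
\]
where $Z$ is standard normal in $\K^m$.
\end{lemma}

\begin{proof}
By Brownian scaling, $(G(L),R(L))$ has the law of $(DG(1)D,DR(1))$ with
$D=\diag(L,\dots,L^m)$. This replaces $q_\xi(s)$ by $L^{-m}q_\xi(Ls)$ and
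$H_\xi(s,t)$ by $L^{-2m}H_\xi(Ls,Lt)$, an operation that commutes with
$\xi\mapsto\xi^\circ$. So for each prescribed accuracy we may work at a time
$L$ of our choice. Below, $G$, $R$ and $\xi$ refer to time $L$.

\emph{Step 1: the law of $\xi$ given $\xi^\circ$.} Let $\K=\mathbb C$. Define
$V_\omega$ and $b_\omega$ by
\[
v_m(s-i\omega)=V_\omega v_m(s),\qquad(s-i\omega)^m=s^m-b_\omega^*v_m(s).
\]
Then $g_\omega(y,H)=(b_\omega+V_\omega^*y,\,V_\omega^*HV_\omega)$. The first
coordinate of $b_\omega$ is $-im\omega$, and the others are $O(\omega^2)$ as
$\omega\to0$. With $Q(\xi)=y^*H^{-1}y$, the identity
$g_\omega=g_{-\omega}^{-1}$ gives
\begin{equation}\label{Q}
Q(g_\omega\xi)=(y-b_{-\omega})^*H^{-1}(y-b_{-\omega})\ge|y_1-im\omega|^2/\|H\|.
\end{equation}

We have $F=v_m(d/dt)F_m$, where $F_m$ is the last coordinate. Put
$\tilde F=v_m(d/dt)(e^{i\omega t}F_m)$. Then
\[
V_\omega\tilde F=e^{i\omega t}F,\qquad
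d\tilde F_1=b_\omega^*\tilde F\,dt+e^{i\omega t}dW.
\]
Hence $\tilde G=\int\tilde F\tilde F^*dt=V_\omega^{-1}G(V_\omega^*)^{-1}$ and
$\int\tilde F\,d\overline{\tilde F}_1=\tilde Gb_\omega+V_\omega^{-1}R$. In other
words, the statistic $\xi$ computed from the path $\tilde F_1$ in place of $W$
equals $g_\omega\xi$.

The process $\int e^{i\omega t}dW$ is a complex Brownian motion. By Girsanov's
theorem, the density of the law of $\tilde F_1$ with respect to that of $W$ is
\[
\exp\bigl(2\Re b_\omega^*R-b_\omega^*Gb_\omega\bigr)=\exp\bigl(Q(\xi)-Q(g_{-\omega}\xi)\bigr).
\]
It follows that $\E f(g_\omega\xi)e^{Q(\xi)}=\E f(\xi)e^{Q(\xi)}$ for all
measurable $f\ge0$. In the coordinates $(\xi^\circ,\omega(\xi))$, the locally
finite measure $e^{Q(\xi)}\P(d\xi)$ is thus invariant under translations of the
second coordinate. It is therefore a product with Lebesgue measure, and
\begin{equation}\label{kernel}
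\E(f(\xi)\mid\xi^\circ)=\mathcal Kf(\xi^\circ),\qquad
\mathcal Kf(\xi)=\frac{\int f(g_\omega\xi)e^{-Q(g_\omega\xi)}d\omega}{\int e^{-Q(g_\omega\xi)}d\omega}.
\end{equation}
The function $\mathcal Kf$ is constant on orbits. By \eqref{Q} it is bounded and
continuous when $f$ is. In the real case put $\mathcal Kf=f$.

\emph{Step 2: a special control.} For a piecewise continuous $u$, let $f_u$ be
the vector of its first $m$ iterated integrals from $0$. Put
\[
\Gamma(u)=\int f_uf_u^*\,dt,\qquad\Psi(u)=\int f_u\bar u\,dt.
\]
As in Lemma 3.1, $\Gamma(u)$ is positive definite unless $u=0$ a.e. Since
$R=\int F\circ d\overline W-\frac L2\e$, the support theorem (C) shows that
\begin{equation}\label{supp}
\bigl(\Gamma(u),\,\Psi(u)-\tfrac L2\e\bigr)\ \text{ lies in the support of }(G,R)
\quad\text{for every $u$ on }[0,L].
\end{equation}

We claim that there is a real $\phi$ on $[0,1]$ with $\Psi(\phi)=\frac12\e$. Try
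$\phi=u+\kappa^{-1}1_{[1-\kappa,1]}$. Here $0<\kappa<1/2$, and $u$ is a real
polynomial of degree less than $m$ on $[0,1/2]$ and zero elsewhere. Then
\[
\Psi(\phi)=\Bigl(\frac{\kappa^{j-1}}{(j+1)!}\Bigr)_{j=1}^m
+\frac1\kappa\int_{1-\kappa}^1f_u\,dt+\Psi(u).
\]
The right side is a polynomial in $\kappa$ and the coefficients of $u$. At
$(\kappa,u)=(0,0)$ it equals $\frac12\e$, and its derivative in $u$ is the map
$u\mapsto f_u(1)$. This map is invertible, since $f_u(1)=0$ makes $u$ orthogonal
to all polynomials of degree less than $m$. The implicit function theorem
proves the claim. Note that $(\int\phi)^2=2\Psi_1(\phi)=1$. Let
$\Gamma=\Gamma(\phi)$.

\emph{Step 3: a normal family in the support.} Let $L=\alpha^2\ge2$. Translate
$\phi$ to $[L-1,L]$, and let $u$ be supported on $[L-2,L-1]$. The $j$th
coordinate of $\int f_u\phi\,dt$ is the integral of $u(s)$ against
$\int(t-s)^{j-1}\phi(t)\,dt/(j-1)!$. This is a polynomial in $s$ of exact degree
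$j-1$, because $\int\phi\ne0$. So there is a linear map $z\mapsto u_z$ on
$\K^m$, the same for all $\alpha$ up to translation, with $\int f_{u_z}\phi\,dt=z$.

For the control $u_z+\alpha\phi$, the point \eqref{supp} is
\[
\bigl(\alpha^2\Gamma+O(\alpha),\ \alpha z+\Psi(u_z)\bigr).
\]
The corresponding point $\xi_\alpha(z)=(y,H)$ of the support of $\xi$ therefore
satisfies
\[
(\alpha y,\alpha^2H)\to(\tilde y,\Gamma^{-1}),\qquad\tilde y=\Gamma^{-1}z,
\]
as $\alpha\to\infty$ with $z$ fixed. Now let $z=\Gamma^{1/2}Z$, and define a law
$\Pi_\alpha$ by $\Pi_\alpha f=\E\mathcal Kf(\xi_\alpha(z))$. We claim that
under $\Pi_\alpha$
\begin{equation}\label{Pi}
(\alpha y,\alpha^2H)\Rightarrow(\Gamma^{-1/2}Z,\Gamma^{-1}).
\end{equation}

In the real case this has just been shown. In the complex case substitute
$\omega=x/\alpha$ in \eqref{kernel}. The rescaled point
$g_{x/\alpha}\xi_\alpha(z)$ tends to $(\tilde y-imx\e,\Gamma^{-1})$, and its
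weight tends to $\exp(-(\tilde y-imx\e)^*\Gamma(\tilde y-imx\e))$. Bound
\eqref{Q} justifies dominated convergence in $x$. The density of $\tilde y$ is
proportional to $\exp(-\tilde y^*\Gamma\tilde y)$. So the limiting kernel
redraws $\Im\tilde y_1$ from its conditional law given the other real
coordinates. It thus preserves the law of $\tilde y$, which proves \eqref{Pi}.

With $C=\alpha^{-1}\Gamma^{-1/2}$, $G=H^{-1}$ and $R=H^{-1}y$, \eqref{Pi} says
that $(CGC',CR)\Rightarrow(I,Z)$ under $\Pi_\alpha$.

\emph{Step 4: approximation by densities.} Fix $\alpha$. The law of
$\xi_\alpha(z)^\circ$ is carried by the support of $\xi^\circ$. Approximate it
by measures with finitely many atoms in that support. Approximate each atom by
the law of $\xi^\circ$ multiplied by a normalized continuous bump. This gives
bounded continuous functions $a\ge0$ with $\E a(\xi^\circ)=1$ along which
\[
\E a(\xi^\circ)f(\xi)=\E a(\xi^\circ)\mathcal Kf(\xi^\circ)\to\Pi_\alpha f
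\]
for all bounded continuous $f$. Choose first $\alpha$ and then $a$ so that the
tilted law of $(CGC',CR)$ is within $1/l$ of that of $(I,Z)$ in the bounded
Lipschitz metric. This proves the lemma.
\end{proof}

The last lemma shows that the data reveal the clusters and the statistics
$\xi_c^\circ$. With $y$ as in \eqref{y}, let $\xi_{c,n}$ consist of the block
$y_c$ and the $(c,c)$ block of $(BM_nB^*)^{-1}$. By Lemma 3.1,
$\xi_{c,n}\Rightarrow\xi_c=(G_c(1)^{-1}R_c(1),G_c(1)^{-1})$.

\begin{lemma}
Consider a settled sequence in which $\rho\to\infty$, $n\ge\rho^2$, and $n$ is
regular for $(\theta,\rho)$. Then $q_c^\infty=s^{m_c}$. With probability tending
to one, the groups correspond bijectively to the clusters, with the same sizes,
the same fields and the same signs of the imaginary parts of the centres.
Moreover $\hat\xi_c-\xi_{c,n}^\circ\to0$ in probability.
\end{lemma}

\begin{proof}
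By regularity, those of the numbers $n(1-|z_j|)$ and $n|z_j-z_k|$ that are
bounded are eventually at most $\rho^{-2}$, and the others are at least
$\rho^2$. Hence $q_c\to s^{m_c}$, $n\delta\ge\rho^2$, and
$n|\zeta_c-\zeta_{c'}|\ge\rho^2/2$ for $c\ne c'$.

By tightness, it is enough to treat non-random sequences of data for which
$(BM_nB^*,BS_n)$ converges, with a positive definite first component. Write
$\xi=(y_c^\infty,H)$ for the limit of $\xi_{c,n}$. By \eqref{y},
\begin{equation}\label{ratio}
\hat\cP/\cP=1-y^*Bv_p/\cP.
\end{equation}
On $|z|\ge1-\rho/n$ we have $|z|^{-k}\le e^{2\rho k/n}\le e^{\delta k/(2p)}$ for
large $\rho$. So by \eqref{pi}, block $0$ of $Bv_p/\cP$ is
$O((n\delta)^{-1/2})$ there. Block $c$ is $O(1/|s_c|)$ for $|s_c|\ge1$.

Thus $\hat\cP/\cP\to1$ uniformly on $\{|z|\ge1-\rho/n\}$ outside the discs
$|z-\zeta_c|<\rho/(3n)$. By Rouch\'e's theorem, $\hat\cP$ has exactly $m_c$ roots
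in the disc of $c$, and it has no other root with $|z|>1-\rho/n$. The discs have
diameter less than $\rho/n$ and are more than $\rho/n$ apart. Each is symmetric
about the real axis or disjoint from it. This gives the correspondence.

Fix $c$, and put $m=m_c$ and $\cR=\cP/\prod_{j\in c}(z-z_j)$. Let
$\tilde q(s)=\prod(s-n(\hat z_j/\zeta_c-1))$, with the product over the group
of $c$. Multiplying \eqref{ratio} by $q_c(s_c)$ gives
\[
\tilde q(s_c)\,\hat\cR(z)/\cR(z)=q_c(s_c)-y_c^*v_m(s_c)+o(1)\to q_\xi(s_c),
\]
locally uniformly in $s_c$. The ratio $\hat\cR/\cR$ has no zero or pole in the
disc, so Hurwitz's theorem gives $\tilde q\to q_\xi$. Then $\hat\cR/\cR\to1$ on
large circles in the $s_c$-plane, and hence locally uniformly.

With $\omega=\omega(\xi)$ we get $\hat\zeta/\zeta_c=1+i\omega/n+o(1/n)$. So
$q_{\hat\xi}(s)\to q_\xi(s+i\omega)$, and the point $z=\hat\zeta(1+s/n)$ has
$s_c\to s+i\omega$. At that point
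\[
\zeta_c^{-m}B\hat v(s)=\frac{\cR(z)}{\hat\cR(z)}\,q_c(s_c)\,\frac{Bv_p(z)}{\cP(z)}.
\]
Block $c$ of this vector tends to $v_m(s+i\omega)$, and the other blocks tend to
zero. Since $M_n^{-1}=B^*(BM_nB^*)^{-1}B$, we obtain
$H_{\hat\xi}(s,t)\to H_\xi(s+i\omega,t+i\omega)$ for $s,t=1,\dots,m$. Therefore
$\hat\xi\to g_{-\omega}\xi=\xi^\circ$.
\end{proof}

\section{Appendix}

We use Girsanov's theorem, the time change of real and conformal martingales,
and the skew-product representation of planar Brownian motion (see Revuz and
Yor (1999)). We also use the following four results.

\begin{itemize}
\item[(A)] (Jacod and Shiryaev (2003), Theorem VIII.3.33.) Suppose that, for each
$t$, the conditional covariances of a vector martingale difference array, summed
over $k\le nt$, converge in probability to $t\Sigma$, and the summed fourth
moments tend to zero. Then the partial sums converge in $D[0,\infty)$ to
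Brownian motion with covariance $\Sigma$.
\item[(B)] (Kurtz and Protter (1991), Theorem 2.2.) Let $Y_n$ be martingales with
$\sup_n\E[Y_n]_t<\infty$ for all $t$, and let $F_n$ be adapted. If
$(F_n,Y_n)\Rightarrow(F,Y)$ in $D[0,\infty)$, then
$(F_n,Y_n,\int F_n(s-)\,dY_n)\Rightarrow(F,Y,\int F(s-)\,dY)$.
\item[(C)] (Stroock and Varadhan (1972).) Consider a Stratonovich equation on a
finite interval whose coefficients are smooth and bounded, with bounded
derivatives. Every uniform neighbourhood of the solution obtained by replacing
$dW$ with $u\,dt$, $u$ piecewise continuous, has positive probability. In
\eqref{supp} this is applied after cutting off the polynomial coefficients
outside a large ball containing the controlled path.
\item[(D)] (Anderson (1955).) For a centred Gaussian element $Y$ of a separable
Hilbert space and a fixed $b$, $\P(|Y+b|\le x)\le\P(|Y|\le x)$.
\end{itemize}

\begin{lemma}
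Let $W$ be a real ($\varkappa=1$) or complex ($\varkappa=2$) Brownian motion
with $\E|W(1)|^2=1$. Put $G=\int_0^1|W|^2dt$ and $R=\int_0^1W\,d\overline W$.
Then $\varkappa|R|^2/G$ does not have the law $\chi^2_\varkappa$.
\end{lemma}

\begin{proof}
Let $\varrho=|W(1)|^2$ and
$T=\sqrt{\varkappa/G}\,\Re R=\sqrt\varkappa\,(\varrho-1)/(2\sqrt G)$. In the
complex case, the skew-product representation shows that $\sqrt{2/G}\,\Im R$ is
standard normal and independent of $|W|$. By Laplace transforms, it is enough in
both cases to show that $T^2$ is not $\chi_1^2$.

Write $W(t)=tW(1)+W^0(t)$, where $W^0$ is an independent bridge. Let $\gamma$ be
the $L^2[0,1]$ norm of $tW(1)/|W(1)|+W^0(t)$. It is independent of $\varrho$, and
$\E\gamma^2=\frac13+\frac16=\frac12$. Also $\sqrt G\le\gamma+|\varrho-1|$. So for
small $x$, the inequality $|T|\le x$ implies
$|\varrho-1|\le2x\gamma/(\sqrt\varkappa-2x)$. If $f_\varkappa$ is the density of
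$\varrho$, dominated convergence gives
\[
\limsup_{x\downarrow0}\frac{\P(|T|\le x)}{2x}
\le\frac{2f_\varkappa(1)\,\E\gamma}{\sqrt\varkappa}\le f_\varkappa(1)\sqrt{2/\varkappa}.
\]
The right side is $(\pi e)^{-1/2}$ for $\varkappa=1$ and $e^{-1}$ for
$\varkappa=2$. Both numbers are smaller than $(2\pi)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem 2.2]
\emph{The limit of the stopping time.} Along a settled sequence put
$\Omega=(BB^*)^{-1}/h$, so that $\tr M_k/h=\tr(\Omega BM_kB^*)$. Suppose that
$\Omega\to\Omega^\infty$ and that $\tr\Omega^\infty G(t)$ increases strictly to
infinity. Then Lemma 3.1 gives
\begin{equation}\label{stop}
(\tau/n,\,BM_\tau B^*,\,BS_\tau)\Rightarrow(\nu,G(\nu),R(\nu)),\qquad
\text{where }\tr\Omega^\infty G(\nu)=1.
\end{equation}

Call the sequence \emph{separated} if $\theta$ converges to some $\theta^0$, the
non-critical roots stay away from the unit circle, and the centres have distinct
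limits. Let $D$ be diagonal, with entries $\sqrt n$ in block $0$ and
$n,\dots,n^{m_c}$ in block $c$. By \eqref{B}, the $j$th entry of block $c$ of
$DBv_p/\cP$ is $\zeta_c^j(z-\zeta_c)^{m_c-j}/\prod_{k\in c}(z-z_k)$. In a
separated sequence the factors of $\cP$ remain coprime in the limit. So $DB$
converges, along a subsequence, to an invertible matrix. This limit is
determined by $\theta^0$ up to a rotation of block $0$.

If, in addition, $m=\max m_c\ge1$ and $h/n^{2m}$ has a finite positive limit, then
\begin{equation}\label{weights}
\tr\Omega^\infty G(t)=\sum_{c:\,m_c=m}d_c\int_0^t|(F_c)_m|^2ds.
\end{equation}
The constants $d_c>0$ depend only on $\theta^0$ and that limit. The sum
increases strictly. By the Markov property and (D), the conditional probability
that it gains at most $1$ on $[k,k+1]$ is bounded by a constant less than one.
So it tends to infinity, and $\nu$ has an exponential tail. This holds for any
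polynomials $q_c^\infty$.

\medskip
\emph{Part (i).} Let $h\to\infty$ and $\theta\to\theta^0\in\Lambda_p^\star$. It
suffices to show that $T_\tau\Rightarrow Z$ along a subsequence. Let $n$ be the
least integer with $\E\tr M_n\ge h$. Then $n\to\infty$, and we may assume the
sequence settled. The matrices $\E BM_nB^*$ are bounded, by \eqref{imp}. The
least eigenvalue of $\E BM_{n-1}B^*$ is bounded away from zero, by Lemma 3.1(i)
and Fatou's lemma. So we may assume that $\Omega\to\Omega^\infty\ne0$.

If there is no cluster, then $G(t)=tI$ and $\nu$ is a constant. The assertion
follows from \eqref{stop} and Lemma 3.2 with $C=\nu^{-1/2}B$.

Otherwise, since $\theta^0\in\Lambda_p^\star$, the sequence is separated and
there is, up to conjugation, one cluster $c$, of size one. The convergence of
$\Omega$ forces $h/n^2$ to have a finite positive limit. By \eqref{weights},
$G_c(\nu)$ equals a constant $\gamma$. By time change, $\gamma^{-1/2}R_c(\nu)$
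is standard normal in $\mathbb R$ or $\mathbb C$. Since $R_0$ is independent of
$W_c$, the vector $\nu^{-1/2}R_0(\nu)$ is standard normal and independent of it.

Let $B_0,B_1$ be the non-critical and critical row blocks of $\mathcal JB$. Put
\[
\tilde B_1=B_1-NB_0,\qquad N=B_1B_0'(B_0B_0')^{-1}.
\]
The convergence of $DB$ gives $N=O(n^{-1/2})$. Let $C$ have the row blocks
$(\tau/n)^{-1/2}B_0$ and $\gamma^{-1/2}\tilde B_1$. Then $CM_\tau C'\to I$ in
probability and $CS_\tau\Rightarrow Z$. The two row blocks are orthogonal to
each other, so their scalar factors cancel in $O=(CC')^{-1/2}C$. Thus $O$ is
non-random, and Lemma 3.2 gives $T_\tau\Rightarrow Z$.

\medskip
\emph{Part (ii).} Suppose that \eqref{UAN} holds on a neighbourhood of a point
outside $\Lambda_p^\star$. That point has at least two unit roots with
$\Im z\ge0$. Keep two of them and their conjugates, and move the other unit
roots slightly inwards. If the two coincide and are not real, separate them
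slightly along the circle. We obtain a point $\theta^0$, interior to the
neighbourhood, whose unit roots with $\Im z\ge0$ are
\[
\text{(a) two distinct simple roots,\qquad or\qquad (b) one double real root.}
\]

For $u\le0$, multiply the first of the two roots by $1+u/n$, together with its
conjugate if it is not real. Take $n=[h^{1/2}]$ in case (a) and $n=[h^{1/4}]$ in
case (b). The limit polynomials are $s-u$ and $s$ in (a), and $s(s-u)$ in (b).
Let $dY=uY\,dt+dW_1$, $Y(0)=0$, and let $W_2$ be the Brownian motion of the second
root in (a). By \eqref{weights}, $\nu$ is determined by
\[
\text{(a)}\ \int_0^\nu(d_1|Y|^2+d_2|W_2|^2)\,dt=1,\qquad
\text{(b)}\ d_1\int_0^\nu V^2dt=1,\quad V(t)=\int_0^tY\,ds,
\]
with positive constants that do not depend on $u$. These equations define a
model $\P_u$ for every real $u$. By \eqref{stop},
\[
|T_\tau|^2\Rightarrow|R_0(\nu)|^2/\nu+\cQ_u,\qquad
\cQ_u=\sum_cR_c(\nu)^*G_c(\nu)^{-1}R_c(\nu).
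\]
The first term is $\chi_r^2$ and independent of the second. Our assumption
therefore implies that
\begin{equation}\label{chi}
\cQ_u\ \text{ has the law }\chi^2_{p-r}\text{ under }\P_u
\end{equation}
for all $u\le0$.

\emph{Extension to $u>0$.} Let $\varkappa_1$ be $1$ or $2$ according as $Y$ is real
or complex. Put
\[
\mathsf S=\varkappa_1\Re\int_0^\nu Y\,d\overline Y,\qquad
\mathsf I=\varkappa_1\int_0^\nu|Y|^2dt.
\]
As functionals of the paths, $\cQ_u=\cQ_0-2u\mathsf S+u^2\mathsf I$. Since $\nu$ is
finite under every $\P_u$, the density of $\P_u$ with respect to $\P_0$ up to
time $\nu$ is $\exp(u\mathsf S-u^2\mathsf I/2)$. Hence, for $\beta>0$,
\begin{equation}\label{entire}
\E_ue^{-\beta\cQ_u}=\E_0\exp\bigl(-\beta\cQ_0+(1+2\beta)(u\mathsf S-u^2\mathsf I/2)\bigr).
\end{equation}
Under $\P_0$ we have $\mathsf S=\tilde W(\mathsf I)$ for a real Brownian motion
$\tilde W$. We claim that $\mathsf I$ has all exponential moments under $\P_0$.
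In case (a) it is bounded. In case (b), $Y=W_1$ and
\[
\mathsf I=V(\nu)Y(\nu)-\int_0^\nu V\,dW_1,\qquad
V(\nu)^2\le2\sqrt{\mathsf I/d_1},\qquad Y(\nu)^2=\nu+2\mathsf S.
\]
The stochastic integral is normal with variance $1/d_1$. If it is at most $x/2$
in modulus and $\mathsf I>x$, then $Y(\nu)^2\ge c_1\mathsf I^{3/2}$ with
$c_1=\sqrt{d_1}/8$. In that event
\[
\nu\ge c_1x^{3/2}/2\qquad\text{or}\qquad
\tilde W(\mathsf I)\ge c_1(x^{3/2}+x^{1/2}\mathsf I)/8.
\]
A Brownian motion meets the line $a+bt$, $a,b>0$, with probability $e^{-2ab}$,
and $\nu$ has an exponential tail. So
$\P_0(\mathsf I>x)=O(e^{-c_2x^{3/2}})$ for some $c_2>0$, which proves the claim.

By Cauchy--Schwarz and the exponential supermartingale,
$\E_0e^{a\mathsf S}\le(\E_0e^{2a^2\mathsf I})^{1/2}$ for real $a$. Hence the right
side of \eqref{entire} is an entire function of $u$. It is constant for $u\le0$,
so \eqref{chi} holds for all real $u$.

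\emph{The limit $u\to+\infty$.} Rescale time by $u$. This leaves $\cQ_u$
unchanged and gives $dY=Y\,dt+dW_1$. In case (b) we then have $V=Y-W_1$. As $\cQ_u$
is invariant under linear changes of the regressors, we may replace $(Y,V)$ by
$(Y,W_2)$ with $W_2=W_1$.

Almost surely $e^{-t}Y(t)$ has a finite nonzero limit. Put $L=u^2/d_1$ in case
(a) and $L=u^4/d_1$ in case (b). The stopping rule gives, in both cases,
\[
L^{-1}\int_0^\nu|Y|^2dt\to1\quad\text{a.s.},\qquad\nu=\tfrac12\log L+O_P(1).
\]
Let $t_L=\frac12\log L-\log\log L$. Then $\int_0^{t_L}|Y|^2dt=o_P(L)$. A time
change started at $t_L$ shows that $L^{-1/2}\int_0^\nu Y\,d\overline W_1$ is within
$o_P(1)$ of a standard normal variable independent of the history up to $t_L$.

Since $\nu/t_L\to1$, Brownian scaling and continuity show that
\[
\Bigl|\int_0^tW_2\,d\overline W_2\Bigr|^2\Big/\int_0^t|W_2|^2ds
\]
changes by $o_P(1)$ between $t=t_L$ and $t=\nu$. In case (b) the cross term
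$\int_0^\nu YW_2\,dt$ is $O_P(\sqrt{Lt_L})$. It is negligible compared with the
product of the two $L^2$ norms, which has exact order $\sqrt L\,t_L$.

Hence $\cQ_u$ converges in law to the sum of a $\chi^2_{\varkappa_1}$ variable and
an independent copy of the variable in Lemma 4.1, with
$\varkappa=p-r-\varkappa_1$. By \eqref{chi} and Laplace transforms, the latter
variable is $\chi_\varkappa^2$. This contradicts Lemma 4.1 and completes the
proof.
\end{proof}

\end{document}
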